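\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tG}{t_{\rm ALLG}}
\newcommand{\tS}{t_{\rm SC}}
\newcommand{\tC}{t_{\rm ALLC}}

\begin{document}
\title{Evolutionary stability of cooperation against stochastic and higher-order norms under noisy and private assessment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
People help strangers who have a good reputation, but they often disagree on who has one. Fujimoto and Ohtsuki found that, despite such disagreement, Simple Standing (SS) resists the other fifteen deterministic second-order norms in an interval of benefit-to-cost ratios $b/c$. Here we let far more complex mutants invade their model, in which the population is large, mutants are rare, and everyone observes every interaction. For any action error rate $e_1<1/2$ and any assessment error rate $0<e_2\le1/8$, we prove that SS resists, in exactly the same interval, every stochastic norm that uses the donor's action and finitely many of the observer's past binary opinions of the donor and recipient. For $1/8<e_2<1/2$, this holds in a nonempty subinterval. We also prove that the exact lower threshold of $b/c$ for a stable stochastic second-order norm, other than unconditional disapproval, is $1/[(1-2e_1)(1-2e_2)]$; cooperation near it is only partial. Finally, if a public coin may pardon defections, nearly full cooperation is stable for every $b/c>1$ under sufficiently small errors, even when norms and action rules mutate together.
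\end{abstract}

\section{Introduction}
In a large society, help is seldom returned by the person who received it. It can still pay if it earns a good reputation, which third parties reward. This mechanism is indirect reciprocity~\cite{NS}. Its success depends on the social norm, the rule by which observers turn actions into reputations.

When everyone shares the same opinions, the stable norms are well understood. The theory covers third-order norms~\cite{OI}, norms that use past reputations~\cite{SSP}, stochastic norms~\cite{MH23}, and errors of any size~\cite{GHM}. Private assessment is harder because disagreements spread. They destroy the information in reputations under Stern Judging~\cite{US}, and they undermine the leading eight norms in evolutionary simulations~\cite{Hilbe}.

Our starting point is the study of Fujimoto and Ohtsuki~\cite{FO23}, which builds on~\cite{FO22}. They expressed payoffs under private assessment as series and evaluated these numerically for the sixteen deterministic second-order norms, setting the action error to zero. Simple Standing (SS) was the only stable norm with a high cooperation rate. They later tested the leading eight against two mutants, the unconditional cooperator (ALLC) and defector (ALLD)~\cite{FO24}. Murase and Hilbe~\cite{MH24} obtained stability conditions against mutants that change the action rule but keep the wild-type's norm; without action errors, SS then needs $b/c$ below about $2$. Lee et al.~\cite{LMB} treated nearby mutants in a continuous model. Generous Scoring~\cite{Schmid} is a Nash equilibrium against arbitrary strategies, but it is only neutrally stable.

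These results leave open whether cooperation is strictly stable against mutants that judge in more elaborate ways, and higher-order information is named as a future direction in~\cite{FO23}. Such mutants form a continuum of unbounded dimension, so they cannot be checked one by one. We instead represent each of them as a random sequence of second-order norms and bound the payoffs of all sequences at once.

Below, we describe the model and derive a formula for the payoff of a mutant. We then state which norms are stable and how far the range of $b/c$ can be extended. Proofs are in the Supplementary Material.

\section*{Model}
We use the model of~\cite{FO23}. Each individual privately regards each individual as good (G) or bad (B). In every round, a random donor meets a random recipient. Cooperation (C) costs the donor $c>0$ and gives the recipient $b>c$, while defection (D) does neither. Unless stated otherwise, donors are discriminators, who intend C exactly when they regard the recipient as good. The intended action is reversed with probability $e_1$. Everyone sees the realized action and forms a new opinion of the donor, which is reversed with probability $e_2$, independently across observers. Throughout,
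\[
0\le e_1<1/2,\qquad 0<e_2<1/2,\qquad \eta=1-2e_1,\qquad \lambda=1-2e_2 .
\]

We consider three nested classes of norms. A \emph{deterministic second-order} norm specifies the new opinion in four cases: C toward G, C toward B, D toward G, and D toward B. Examples are ALLG (GGGG), SS (GGBG), Scoring (SC, GGBB), Stern Judging (SJ, GBBG), Shunning (SH, GBBB), and ALLB (BBBB). A \emph{stochastic second-order} norm specifies a probability of G in each case. Under a \emph{finite-memory} norm, the observer keeps a list of its last $m$ opinions of each individual, for some $m\ge1$. The probability that it intends G is then an arbitrary function of the action and of its lists for the recipient and the donor. The case $m=1$ gives all third-order norms, and $m=2$ includes the assessment rules of~\cite{SSP}. Norms that differ only in unused memory are identified.

We call a norm an evolutionarily stable strategy (ESS) in a class if every other norm in the class earns strictly less as a rare mutant. In two results, mutants may also change their action rule. Their probability of intending C is then any function of their current opinion of the recipient and their list for themselves. We call the wild-type \emph{fully stable} if every other pair of a finite-memory norm and such an action rule earns strictly less. The one pair exempted is the wild-type with the names G and B exchanged, which behaves identically.

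\section*{Analysis of reputation structure}
Code G as $+1$ and B as $-1$. The \emph{score} $x$ of an individual is the mean opinion that wild-types hold of it, so its goodness in the sense of~\cite{FO23} is $(1+x)/2$. A wild-type donor cooperates with a recipient of score $x$ with probability $(1+\eta x)/2$. Under a second-order wild-type norm, action $A$ gives the donor the score $f^A(x)$, where $f^A:[-1,1]\to[-\lambda,\lambda]$ is affine. In a deterministic norm, each $f^A$ is one of $\lambda$, $-\lambda$, $\lambda x$, $-\lambda x$.

As in~\cite{FO23,FO24}, we work with the equilibrium equation for an infinite population with rare mutants. The state of a wild-type individual consists of its score and the list that a given mutant keeps for it. A distribution $\Phi$ of states is an \emph{equilibrium} if, when a donor and a recipient are drawn independently from $\Phi$, the updated state of the donor again has distribution $\Phi$. An equilibrium exists by the Schauder--Tychonoff theorem, and our results hold for every equilibrium. A mutant donor is likewise independent of the state of its recipient.

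Let $Y$ be the mutant's current opinion of a recipient of score $x$, and let $\Delta=(f^{\rm C}-f^{\rm D})/2$. Choosing C rather than D costs $c$ and raises the probability of receiving help by $\eta\Delta(x)$. The mutant chooses C with probability $(1+\eta Y)/2$. The payoffs of wild-type and mutant therefore satisfy
\begin{equation}\label{pay}
u_{\rm W}-u_{\rm M}=\frac{\eta}{2}\,\E\big[(x-Y)(b\eta\Delta(x)-c)\big].
\end{equation}

Under SS, $f^{\rm C}=\lambda$ and $f^{\rm D}(x)=-\lambda x$. Each C resets the score, so individuals fall into the classes introduced in~\cite{FO22,FO23}. A cooperator is in class $0$, and a defector against class $n$ is in class $n+1$. The score $x_n$ and frequency $w_n$ of class $n$ are determined by
\begin{equation}\label{cls}
x_n=\lambda(-\lambda)^n,\qquad w_{n+1}=d_nw_n,\qquad d_n=\frac{1-\eta x_n}{2},\qquad \sum_{n\ge0}w_n=1 .
\end{equation}
Define $t$ by $b/c=R(t)$, where
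\[
R(t)=\frac{2}{\eta\lambda(1+t)} .
\]
Since $\Delta(x)=\lambda(1+x)/2$, cooperation pays exactly when $x>t$. With $y_n=\E[Y\mid\text{class }n]$, the difference \eqref{pay} is a positive multiple of the mutant's \emph{loss}
\begin{equation}\label{loss}
L=\sum_{n\ge0}w_n(x_n-t)(x_n-y_n).
\end{equation}
For nonnegative weights $v_n$, write $\langle v_n\rangle=\sum_n w_nv_nx_n/\sum_n w_nv_n$ for the weighted mean score. The losses of ALLG, SC, and ALLC vanish, respectively, at
\[
\tG=\langle\lambda-x_n\rangle,\qquad \tS=\langle(\lambda+x_n)1_{n\ge1}\rangle,\qquad \tC=\langle1-x_n\rangle .
\]

Under SH, the class counts consecutive cooperations instead. Here $x_n=-\lambda^{n+1}$ and $w_{n+1}=w_n(1+\eta x_n)/2$, while $R$ and \eqref{loss} are unchanged. With these scores and frequencies, put $t'_{\rm ALLB}=\langle\lambda+x_n\rangle$ and $t'_{\rm SC}=\langle(\lambda-x_n)1_{n\ge1}\rangle$.

\section*{ESS norms}
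As a baseline, we prove the numerical classification of~\cite{FO23} and extend it to all action error rates.

\begin{theorem}\label{t16}
For all error rates, the ESSs among the sixteen deterministic second-order norms are as follows. ALLB is always an ESS. SS is an ESS if and only if
\begin{equation}\label{win}
R(\tS)<b/c<R(\tG).
\end{equation}
SH is an ESS if and only if $R(t'_{\rm ALLB})<b/c<R(t'_{\rm SC})$. Both intervals are nonempty, and no other norm is an ESS.
\end{theorem}

Our main result is that the stability of SS survives the passage to all finite-memory mutants.

\begin{theorem}\label{tmain}
Let $0\le e_1<1/2$.
\begin{enumerate}
\item[(a)] For $e_2\le1/8$, SS is an ESS among all finite-memory norms if and only if \eqref{win} holds.
\item[(b)] For $1/8<e_2<1/2$, SS is an ESS among all finite-memory norms in a nonempty subinterval of \eqref{win} with the same upper end.
\item[(c)] For $e_2\le1/8$, SS is fully stable if and only if $R(\tS)<b/c<R(\tC)$.
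\end{enumerate}
\end{theorem}

Thus, for $e_2\le1/8$, two mutants decide stability against the whole class. For $(e_1,e_2)=(0,0.1)$, the intervals in (a) and (c) are approximately $(1.9,4.4)$ and $(1.9,2.2)$. We do not claim that the interval in (c) is always nonempty. Some bound on $e_2$ is necessary in (a), because for $e_2$ near $1/2$ a stochastic norm invades inside \eqref{win} (Section~\ref{sSS}).

\section*{Conditions for ESS}
SS needs $b/c$ to be neither too small nor too large. We next ask how far other wild-types can move these limits.

For $0\le\kappa\le\lambda$, let $W_\kappa$ be the norm that judges every D as bad, C toward G as good, and C toward B as bad with probability $\kappa/\lambda$. These norms join $W_0={\rm SC}$ to $W_\lambda={\rm SH}$.

\begin{theorem}\label{tlow}
Fix any error rates, and consider ESSs among stochastic second-order norms.
\begin{enumerate}
\item[(a)] If $b/c\le1/(\eta\lambda)$, no norm other than ALLB is an ESS.
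\item[(b)] There is $R^*>\max\{1,1/(4e_2)\}/(\eta\lambda)$ such that, whenever $1/(\eta\lambda)<b/c\le R^*$, some $W_\kappa$ is an ESS. No third-order mutant earns more than this $W_\kappa$. Its cooperation rate is below $1/2$.
\item[(c)] As $b/c$ decreases to $1/(\eta\lambda)$, the cooperation rate of every ESS other than ALLB tends to $1/2$.
\end{enumerate}
\end{theorem}

For $(e_1,e_2)=(0,0.1)$, this lowers the threshold from about $1.9$ to the optimal value $1.25$.

The upper limit is most severe when ALLC is admitted. For $e_1=0$ and $e_2\to0$, it tends to $2$~\cite{MH24}. One addition to the model removes this barrier. After each defection, a coin seen by everyone declares a pardon with probability $1-q$. The norm ${\rm SS}_q$ judges a pardoned defector as good and otherwise follows SS. Mutant norms may use the outcome of the current coin in any way. Opinions remain private and noisy.

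\begin{theorem}\label{tcoin}
Let $b/c>1$, and choose $q\in(0,1)$ with $1/q<b/c<1+1/q$, which is always possible. For all sufficiently small $e_1\ge0$ and $e_2>0$, ${\rm SS}_q$ is fully stable in the model with the public coin. Its cooperation rate is at least $1-4(e_1+e_2)$.
\end{theorem}

The intuition behind these results is as follows.

{\bf Memory does not help a mutant:} The score of an individual depends only on the chain of interactions behind its latest action. Older opinions carry no information about that chain. They only let the mutant vary its rule from one link of the chain to the next. Under the conditions of Theorem~\ref{tmain}, any such variation loses more in the lowest classes than it gains in the higher ones.

{\bf Occasional shunning stabilizes Scoring:} Scoring gives the largest possible reward for cooperation, but the reward does not depend on the recipient, so accurate opinions are worthless. A small $\kappa$ makes accuracy valuable and keeps almost all of the reward.

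{\bf A public pardon repels ALLC:} Under SS, one mistaken defection is followed by about one justified defection. ALLC avoids the first, gaining $b-c$, and misses the second, losing $c$. With the coin, these amounts become $qb-c$ and $qc$. Because all observers see the same coin, the pardon creates no disagreement.

\section*{Discussion}
The stability of Simple Standing found in~\cite{FO23} does not depend on admitting only fifteen rivals. For $e_2\le1/8$, neither randomization nor any finite memory of opinions narrows its range. Randomization does matter for the wild-type, since it produces stable norms down to the smallest possible $b/c$. Norms with $b\eta\Delta\equiv c$, such as Generous Scoring~\cite{Schmid}, reach the same threshold, but by \eqref{pay} they tie with every mutant.

It is essential that mutants remember only their own noisy opinions. A mutant with an error-free record of all interactions would know each recipient's class, and $y_n=\lambda\,{\rm sign}(x_n-t)$ makes \eqref{loss} negative. Our criterion also concerns rare mutants in an infinite population, so it says nothing about the fixation probabilities studied in~\cite{Hilbe}. The exact lower end in Theorem~\ref{tmain}(b) remains open, as do the cases of higher-order wild-types and partial observation. We also do not know whether Theorem~\ref{tcoin} has an analogue without a public signal.

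\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

We often use Chebyshev's covariance inequality in the following form: a weighted mean increases when the weights are multiplied by an increasing function of the quantity averaged. We write $a_+=\max(a,0)$ and $a^-=\max(-a,0)$.

\section{Reduction to sequences of second-order norms}\label{sred}
In Sections~\ref{sred}--\ref{sSS}, the wild-type is SS. Put $r_n=|x_n|=\lambda^{n+1}$. The frequencies $w_n$ decrease. For even $n$, we have $d_n\le1/2$ and $d_nd_{n+1}=(1-\eta r_n)(1+\eta r_{n+1})/4\le1/4$. Hence
\begin{equation}\label{wt}
w_{n+1}\le w_n/2,\qquad w_{n+2}\le w_n/4,\qquad \sum_{j>n}w_j\le w_n\qquad(n\text{ even}).
\end{equation}
With $\bar t=\langle1_{n\ge1}\rangle$, Chebyshev's inequality gives
\begin{equation}\label{ord}
-r_1<\tG<\bar t<\tS<r_2 ,
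\end{equation}
so the interval \eqref{win} is nonempty. For $k\ge0$, define
\[
G_k=\sum_{n>k}w_n(x_n-t)(x_n-r_k),\qquad B_k=\sum_{n>k}w_n(x_n-t)(x_n+r_k).
\]
The losses of ALLG and SC are $G_0$ and $B_0$. Both are positive exactly when $\tG<t<\tS$, which is \eqref{win}. This condition is therefore necessary for stability, and we assume it from now on.

{\bf A chain of interactions:} Fix a finite-memory mutant and an equilibrium $\Phi$. Draw individuals $0,1,2,\dots$ independently from $\Phi$. At step $k\ge1$, let individual $k$ act as donor toward the already updated individual $k-1$. Each updated state has distribution $\Phi$. Let $n_k$ be the updated class of individual $k$, and $Y_k$ the mutant's new opinion of it.

Realize the randomization in the mutant's norm by an independent uniform variable at each step. Condition on these variables and on the lists for individuals $1,2,\dots$ \emph{before} their updates. These data are independent of the classes $n_k$, the actions, and the new assessment errors. For $k\ge2$, the recipient's list consists of $Y_{k-1}$ followed by conditioned entries, and the donor's list is conditioned entirely. Step $k$ therefore applies a deterministic second-order norm to the action and $Y_{k-1}$.

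Call the step \emph{deviant} if this norm is not SS. Because of assessment errors, every list has probability at least $e_2^m$ under $\Phi$. Thus, if the mutant is not SS, all steps $k\ge2$ are deviant with the same probability $\pi>0$.

Under the conditioning, let $y_{k,n}=\E[Y_k\mid n_k=n]\in[-\lambda,\lambda]$. Let $L_k$ be \eqref{loss} with $y_{k,n}$ in place of $y_n$. Averaging over the conditioned data gives $\E L_k=L$. For $n\ge1$, the event $n_k=n$ means that $n_{k-1}=n-1$ and that the action is D. Given $n_{k-1}$, the action is independent of $Y_{k-1}$. Hence
\begin{equation}\label{rec}
y_{k,n}=\phi_k(y_{k-1,n-1})\qquad(k\ge2,\ n\ge1),
\end{equation}
where $\phi_k(y)\in\{\lambda,-\lambda,\lambda y,-\lambda y\}$ is the map applied at step $k$ after D.

{\bf Blocks:} Cut the sequence of steps just before each step at which $\phi_k$ is constant. This gives an initial segment followed by \emph{blocks}. Number the steps within a block by $k=0,1,\dots$. Define signs $\tau_k$ by $\phi_0=\tau_0\lambda$ and $\phi_k(y)=-\tau_k\tau_{k-1}\lambda y$ for $k\ge1$. Put $\rho_k=\tau_ky_{k,0}/\lambda\in[-1,1]$. Iterating \eqref{rec} gives $y_{k,n}=\tau_k\rho_{k-n}x_n$ for $n\le k$, and $y_{k,n}=\tau_kx_k$ for $n>k$. Consequently,
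\begin{equation}\label{Lk}
L_k=\sum_{n\le k}a_n\delta_{k,n}+\ell_k,\qquad a_n=w_nx_n(x_n-t),\qquad \delta_{k,n}=1-\tau_k\rho_{k-n}=|\tau_k-\rho_{k-n}| ,
\end{equation}
where $\ell_k=G_k$ if $\tau_kx_k>0$ and $\ell_k=B_k$ otherwise.

In the initial segment, set $\tau_0=1$. Then \eqref{Lk} holds up to an error of at most $4\sum_{n>k}w_n$, which is summable over $k$. We may therefore treat this segment as a block at a bounded total cost.

\section{Estimate of the loss in a block}\label{sblock}
Let $\sigma=1$ if $t\le0$ and $\sigma=-1$ if $t>0$. Put $s=|t|$ and $z_n=\sigma x_n$, so that $\sigma(x_n-t)=z_n+s$. Define
\begin{gather*}
F_k=\sum_{n>k}w_n(z_n+s)(z_n+r_k),\qquad U_k=\sum_{n>k}w_n(z_n+s)(z_n-r_k),\\
J=\sum_{n\ge2}w_n(z_n+s)_+(r_1-z_n).
\end{gather*}
Thus $(F_k,U_k)$ is $(B_k,G_k)$ for $t\le0$ and $(G_k,B_k)$ for $t>0$. We say that step $k$ has type $U$ if $\sigma\tau_kx_k>0$, in which case $\ell_k=U_k$. Otherwise it has type $F$ and $\ell_k=F_k$.

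Borrowing the language of Ising chains, we call a step $k\ge1$ a \emph{wall} if $\tau_k\ne\tau_{k-1}$. The next two lemmas show that a wall gains the mutant at most $J$ and costs it more.

\begin{lemma}\label{lJ}
$J<2\min(a_0,a_1)$.
\end{lemma}
\begin{proof}
We have $a_0=w_0\lambda(\lambda-t)>0$ and $a_1=w_1r_1(r_1+t)>0$.

{\bf 1. When $t>0$:} Since $t<r_2$, we have $J=\sum_{n\ge3}w_n(t-x_n)_+(r_1+x_n)$. Now $(t-x)(r_1+x)\le(r_1+t)^2/4\le r_1(r_1+t)/2$, and $\sum_{n\ge3}w_n\le w_1$ by \eqref{wt}. Hence $J\le a_1/2$. Using $B_0\ge0$ and then \eqref{wt}, we also get
\[
J\le\sum_{n\ge1}w_n(t-x_n)_+(\lambda+x_n)\le\sum_{n\ge1}w_n(x_n-t)_+(\lambda+x_n)\le2\lambda(\lambda-t)\sum_{j\ge1}w_{2j}\le\tfrac23a_0 .
\]

In the remaining cases, $t=-s\le0$ and $a_1<a_0$, so it suffices to show $J<2a_1$.

{\bf 2. When $t\le-r_3$:} Here $x_n+s\ge0$ for all $n\ge2$, and $G_0\ge0$ reads
\[
\sum_{n\ge2}w_n(x_n+s)(\lambda-x_n)\le w_1(r_1-s)(\lambda+r_1).
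\]
The ratio $(r_1-x)/(\lambda-x)$ is strictly decreasing, so at each $x_n$ with $n\ge2$ it is below $2r_1/(\lambda+r_1)$. This gives $J<2w_1r_1(r_1-s)=2a_1$.

{\bf 3. When $-r_3<t\le0$:} As $s$ grows, $J$ increases and $a_1$ decreases. It is thus enough to compare them at $s=r_3$, which we do without using $G_0\ge0$. There $a_1=w_1K$, with $K=\lambda^4(1-\lambda^2)$. We have
\begin{align*}
(r_n+r_3)(r_1-r_n)&\le(r_2+r_3)(n-1)(r_1-r_2)=(n-1)\lambda K&&(n\ge2\text{ even}),\\
(r_3-r_n)(r_1+r_n)&\le\tfrac{n-3}{2}(r_3-r_5)\,2r_1\le(n-3)\lambda K&&(n\ge3\text{ odd}).
\end{align*}
By \eqref{wt},
\[
J/K\le\lambda w_2+\lambda w_4\sum_{j\ge2}(3j-2)4^{2-j}=\lambda w_2+\tfrac{20}{3}\lambda w_4 .
\]
With $\zeta=\eta\lambda^3$, we have $\lambda w_4/w_1=\lambda d_1d_2d_3\le(1+\zeta)^2(1-\zeta)/8\le4/27$. Therefore $J\le(1+80/81)w_1K<2a_1$.
\end{proof}

\begin{lemma}\label{lblock}
Let $\varepsilon=\min(a_0,a_1)-J/2>0$. In a finite block, let $\mathcal K$ consist of all steps except those $k\ge1$ for which both $k-1$ and $k$ have type $U$. Then
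\[
\sum_kL_k\ge\varepsilon\Big(\sum_k\delta_{k,0}+\sum_{k\ge1}\delta_{k,1}\Big)+\sum_{k\in\mathcal K}\ell_k .
\]
\end{lemma}
\begin{proof}
For $k\ge1$, put $\omega_k=|\tau_k-\tau_{k-1}|$, which is $2$ at a wall and $0$ elsewhere. The triangle inequality gives
\begin{equation}\label{tri}
\delta_{k,n}\le\omega_k+\delta_{k-1,n-1}\quad(1\le n\le k),\qquad \omega_k\le\delta_{k,1}+\delta_{k-1,0}.
\end{equation}
The coefficient $a_n=w_nz_n(z_n+s)$ is negative only if $-s<z_n<0$. In that case $n\ge3$ by \eqref{ord}, and $z_{n-1}>0$, so $|a_n|\le w_nr_ns\le a_{n-1}$. Hence
\[
a_n\delta_{k,n}+a_{n-1}\delta_{k-1,n-1}\ge-|a_n|\omega_k .
\]
Distinct pairs $(k,n)$ have distinct partners $(k-1,n-1)$, and no partner involves $a_0$ or $a_1$. Summing \eqref{Lk} therefore gives
\[
\sum_kL_k\ge a_0\sum_k\delta_{k,0}+a_1\sum_{k\ge1}\delta_{k,1}-\sum_{k\ge1}\omega_k\sum_{n\le k}a_n^-+\sum_k\ell_k .
\]
For $k\ge1$, we claim that $2\sum_{n\le k}a_n^-+U_k^-\le J$. Indeed, if $a_n<0$, then $2a_n^-=2r_nw_n(z_n+s)$ and $2r_n\le r_1-z_n$. For $n>k$, the $n$th term of $-U_k$ is at most the $n$th term of $J$.

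Since $x_k$ alternates in sign, every step outside $\mathcal K$ is a wall. The third sum above and the terms $\ell_k$ with $k\notin\mathcal K$ thus contribute at least $-(J/2)\sum_{k\ge1}\omega_k$ in total. The second inequality in \eqref{tri} finishes the proof.
\end{proof}

\begin{lemma}\label{lcrit}
Suppose that $\sum_{k\in\mathcal K}\ell_k$ is bounded below by a positive constant over all finite blocks. Then $L>0$ for every finite-memory mutant other than SS.
\end{lemma}
\begin{proof}
A deviant step begins a block, is a wall, or does not always judge C as good. At a wall, $\delta_{k,1}+\delta_{k-1,0}\ge2$. In the last case, $y_{k,0}\le\lambda^2$, so $\delta_{k,0}=1-y_{k,0}/\lambda\ge1-\lambda$. By Lemma~\ref{lblock}, there is a constant $\varepsilon'>0$ such that the total loss in each block is at least $\varepsilon'$ times its number of deviant steps. Sum over the first $T$ steps of the chain, truncating the last block, and take expectations. This gives $TL\ge\varepsilon'\pi T-O(1)$, and hence $L\ge\varepsilon'\pi$.
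\end{proof}

\section{Stability of Simple Standing}\label{sSS}
The hypothesis of Lemma~\ref{lcrit} follows from
\begin{equation}\label{alt}
F_k>0\quad\text{and}\quad F_k+U_{k+1}>0\qquad\text{for all }k\ge0 .
\end{equation}
To see this, pair each type-$U$ step $k\ge1$ of $\mathcal K$ with its predecessor, which has type $F$. Every unpaired step has type $F$ or is step $0$. The sum over $\mathcal K$ is thus at least $\min(U_0,F_0,F_0+U_1)>0$.

For fixed $\sigma$, both expressions in \eqref{alt} increase with $s$. For $F_k$, this holds because $z_n+r_k>0$. In $F_k+U_{k+1}$, the coefficient of $s$ is at least
\[
w_{k+1}(z_{k+1}+r_{k+1})+2\sum_{n\ge k+2}w_nz_n .
\]
This is an alternating series with terms of decreasing size whose first nonzero term is positive.

Put $Q_k=\sum_{n>k}w_nx_n^2$ and $M_k=\sum_{n>k}w_nx_n$. The alternating sum $M_k$ has the sign of $x_{k+1}$. At $t=0$, we have $B_k=Q_k+r_kM_k$ and $G_k=Q_k-r_kM_k$.

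{\bf Proof of Theorem~\ref{tmain}(a):} Here $\lambda\ge3/4$. By the monotonicity in $s$, \eqref{alt} follows once we show $Q_k>r_k|M_k|$. We have
\[
\frac{Q_k-r_k|M_k|}{r_kr_{k+1}}=\sum_{i\ge0}w_{k+1+i}\,\lambda^i\big(\lambda^{i+1}-(-1)^i\big).
\]
For each $j\ge1$, the terms $i=2j-1$ and $i=2j$ have a positive sum. The terms $i=0,1,2$ add up to
\[
w_{k+1}\Big[-(1-\lambda)+d_{k+1}\lambda\big(1+\lambda^2-d_{k+2}\lambda(1-\lambda^3)\big)\Big].
\]
Since $d_{k+1}\ge(1-\lambda^3)/2$ and $d_{k+2}\le(1+\lambda^3)/2$, the bracket is at least
\[
(1-\lambda)\Big[-1+\tfrac12\lambda(1+\lambda+\lambda^2)(1+\lambda^2-\lambda/2)\Big].
\]
The product inside is increasing for $\lambda\ge3/4$ and equals $2109/2048>1$ at $\lambda=3/4$. \qed

{\bf Proof of Theorem~\ref{tmain}(b):} Here $\lambda<3/4$. We prove \eqref{alt} for $\tG<t\le\min(-r_3,\bar t)$, where $F_k=B_k$ and $U_k=G_k$. We know that $B_0>0$. For $k\ge1$, $B_k>0$ because $x_n\ge t$ for all $n\ge2$. For odd $k$, we have $M_k>0>M_{k+1}$, so $B_k+G_{k+1}$ is positive at $t=0$ and hence for all $t\le0$. For even $k$,
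\[
B_k+G_{k+1}=(r_k-r_{k+1})\sum_{n>k}w_n(x_n-t)+2(Q_{k+1}-tM_{k+1}).
\]
The sum is nonnegative, by $t\le\bar t$ if $k=0$ and by $t\le-r_3$ if $k\ge2$. The last term is positive because $M_{k+1}>0$.

It remains to show that this range of $t$ is nonempty. By \eqref{ord}, we need only $G_0>0$ at $t=-r_3$. There $G_0=-\sum_{n\ge1}w_n\psi(x_n)$, with $\psi(x)=(x+r_3)(\lambda-x)$. Put $K'=\lambda^3(1+\lambda)^2(1-\lambda)$. Then
\[
\psi(x_1)=-K',\qquad\psi(x_2)=\lambda K',\qquad\psi(x_3)=0,\qquad\psi(x_4)=\lambda^2(1+\lambda^2)K'\le K'.
\]
For $n\ge5$, we have $\psi(x_4)-\psi(x_n)=(x_4-x_n)(\lambda-r_3-x_4-x_n)\ge0$, because $\lambda^3+\lambda^4+\lambda^6<1$. Also $\sum_{n\ge4}w_n\le w_2/2$ by \eqref{wt}, and $w_2\le\frac{25}{32}w_1$. Therefore $G_0/K'\ge w_1-\frac54w_2\ge\frac{3}{128}w_1>0$. \qed

{\bf Proof of Theorem~\ref{tmain}(c):} SC and ALLC show that $\tC<t<\tS$ is necessary. Assume this condition. Since $1-x_n=(\lambda-x_n)+(1-\lambda)$, the number $\tC$ lies between $\tG$ and $\langle1\rangle>\bar t$. Thus $\tC>\tG$, and part (a) applies. ALLC has positive loss. By \eqref{wt} and \eqref{ord}, the loss of ALLD is
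\[
B_0+w_0(1+\lambda)(\lambda-t)+(1-\lambda)\sum_{n\ge1}w_n(x_n-t)\ge B_0+w_0(\lambda+\lambda^3-2t)>0 .
\]

As in~\cite{MH24}, the loss is affine in the action rule. Code the intended action as $\pm1$, and average over the mutant's list for itself, which is independent of the recipient. The mean intended action is $\alpha+\beta Y$ with $|\alpha|+|\beta|\le1$, a convex combination of $1$, $-1$, $Y$, and $-Y$. The loss is the same combination of four losses: those of ALLC, of ALLD, of a discriminator with the mutant's norm, and of a discriminator with that norm after exchanging G and B. The first two are positive. By (a), each of the others is positive unless its norm is SS. Since every list has positive probability, only the wild-type and its renamed copy have zero loss. \qed

{\bf The case of SS in Theorem~\ref{t16}:} A deterministic second-order mutant applies the same norm at each step. If its map after D is constant, each block is a single step, whose loss is at least $\min(B_0,G_0)>0$. Otherwise there is only the initial segment, and $\sum_k|\ell_k|$ is bounded. In both cases, the argument of Lemma~\ref{lcrit} gives $L>0$ for a mutant other than SS, without \eqref{alt}. \qed

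{\bf Failure of (a) for large $e_2$:} Let the mutant apply SC or SS with probability $1/2$ each. Then all $\delta_{k,n}$ vanish, and a step has position $k$ in its block with limiting probability $2^{-k-1}$. Hence $L=B_0/2+G_1/4+B_2/8+\cdots$. As $\lambda\to0$, we have $w_n=2^{-n-1}(1+O(\lambda))$ and $\tS=-\lambda^2/2+O(\lambda^3)$. At $t=\tS$, we get $B_0=0$ and $G_1=-\lambda^4/8+O(\lambda^5)$, and the later terms total $O(\lambda^5)$. For small $\lambda$, the loss is therefore negative at $\tS$, and by continuity also just inside \eqref{win}.

\section{Norms between Scoring and Shunning}\label{sW}
Let the wild-type be $W_\kappa$ with $0<\kappa\le\lambda$. Then $f^{\rm D}=-\lambda$ and $f^{\rm C}(x)=\lambda-\kappa(1-x)$. With the class $n$ counting consecutive cooperations,
\[
x_n=x_\infty-(x_\infty+\lambda)\kappa^n,\qquad x_\infty=\frac{\lambda-\kappa}{1-\kappa},\qquad \frac{w_{n+1}}{w_n}=h_n=\frac{1+\eta x_n}{2}\le1-e_2 .
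\]
Both $x_n$ and $h_n$ strictly increase. Define $t$ by
\begin{equation}\label{tk}
\frac{c}{b\eta}=\lambda-\frac{\kappa(1-t)}{2},
\end{equation}
which agrees with $b/c=R(t)$ when $\kappa=\lambda$. Put $g_n=w_n(x_n-t)$. By \eqref{pay}, the mutant's advantage has the sign of $\Gamma(y)=\sum_ng_n(y_n-x_n)$.

For a stochastic second-order mutant, $|y_0|\le\lambda$ and $y_{n+1}=\alpha+\beta y_n$, where $\alpha+\beta y$ is its map after C and $|\alpha|+|\beta|\le\lambda$. Thus
\[
y_n=y_*+(y_0-y_*)\beta^n,\qquad y_*=\alpha/(1-\beta)\in[-\lambda,\lambda].
\]

\begin{lemma}\label{ledge}
Suppose that $t>x_1$ and that SC and ALLB have $\Gamma<0$. Consider a stochastic second-order mutant with slope $\beta$. If $\beta<0$, it has $\Gamma<0$. If $\beta\ge0$ and $W_\beta$ has $\Gamma\le0$, then the mutant has $\Gamma<0$ or equals $W_\beta$.
\end{lemma}
\begin{proof}
The value of $\Gamma$ for ALLG is that for SC plus $2\lambda g_0<0$. Since $\Gamma$ is affine, it is negative on every constant sequence in $[-\lambda,\lambda]$.

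{\bf 1. When $\beta\ge0$ and $y_0\ge y_*$:} The sequence $y_n$ is nonincreasing. Because ALLB has $\Gamma<0$, some $g_n$ is positive. Let $j$ be the first such index. Then $g_n(y_n-y_j)\le0$ for all $n$, so $\Gamma(y)$ is at most its value on the constant sequence $y_j$.

{\bf 2. When $\beta\ge0$ and $y_0<y_*$:} The sequence of $W_\beta$ is $\hat y_n=\hat y_*-(\hat y_*+\lambda)\beta^n$, where $\hat y_*=(\lambda-\beta)/(1-\beta)\ge y_*$. Put $\theta=(y_*-y_0)/(\hat y_*+\lambda)\in(0,1]$. Then $y_n-\theta\hat y_n$ is the constant $y_0+\theta\lambda=y_*-\theta\hat y_*$, which has absolute value at most $(1-\theta)\lambda$. Hence $\Gamma(y)<0$ if $\theta<1$. If $\theta=1$, then $\alpha=\lambda-\beta$ and $y_0=-\lambda$. Both opinions of the recipient occur with positive probability, so the mutant judges every D as bad and equals $W_\beta$.

{\bf 3. When $\beta<0$:} Fix $j\in\{0,1\}$, and let $V(z)=\sum_{i\ge0}w_{j+i}z^i$. The differences $w_n-w_{n+1}=w_n(1-h_n)$ decrease. Summing by parts twice shows that $V$ is a combination, with positive coefficients, of the polynomials
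\[
P_l(z)=\sum_{i<l}(l-i)z^i=\sum_{i=1}^{l}\frac{1-z^i}{1-z}\qquad(l\ge1).
\]
On $(-1,0]$, these are positive, and $z^l\ge z$ gives
\[
(1-z)^3P_l'(z)=l(1-z)(1+z^l)-(1+z)(1-z^l)\ge0 .
\]
Thus $0<V(\beta)\le V(\kappa\beta)$, and
\[
\sum_{i\ge0}g_{j+i}\beta^i=(x_\infty-t)V(\beta)-(x_\infty-x_j)V(\kappa\beta)\le(x_j-t)V(\beta)<0 .
\]
If $y_0\ge y_*$, the case $j=0$ bounds $\Gamma(y)$ by its value on the constant $y_*$. Otherwise $y_1>y_*$. The case $j=1$, together with $g_0<0$, then bounds $\Gamma(y)$ by its value on $(-\lambda,y_*,y_*,\dots)$. This sequence is a convex combination of those of ALLB and SC.
\end{proof}

{\bf Mutants within the family:} For the mutant $W_\beta$, we have $y_0=x_0$ and
\[
y_{n+1}-x_{n+1}=(\kappa-\beta)(1-x_n)+\beta(y_n-x_n).
\]
Hence $y_n-x_n=(\kappa-\beta)v_n(\beta)$, where $v_n(\beta)=\sum_{i<n}(1-x_i)\beta^{n-1-i}$. It follows that
\[
\Gamma=(\kappa-\beta)H(\beta),\qquad H(\beta)=\sum_ng_nv_n(\beta)=\sum_{j\ge0}H_j\beta^j,\qquad H_j=\sum_{i\ge0}(1-x_i)g_{i+j+1}.
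\]
The coefficient $H_j$ has the sign of $\mu_j-t$, where $\mu_j>x_1$ is the mean of $x_{i+j+1}$ under the weights $(1-x_i)w_{i+j+1}$. Passing from $j$ to $j+1$ raises each value and multiplies its weight by $h_{i+j+1}$, which increases with $i$. So $\mu_j$ strictly increases.

Now take $t=t_\kappa:=\langle v_n(\kappa)\rangle$, so that $H(\kappa)=0$. There must be $j_0\ge1$ with $H_j<0$ for $j<j_0$ and $H_j\ge0$ for $j\ge j_0$. In particular, $t_\kappa>\mu_0$ and $H(0)<0$. As in Descartes' rule of signs, $\beta^{-j_0}H(\beta)$ strictly increases for $\beta>0$. Therefore $\Gamma<0$ for every $W_\beta$ with $\beta\ne\kappa$, including SC.

ALLB has $\Gamma<0$ exactly when $t<\langle1-\kappa^n\rangle$. For $n\ge1$,
\[
\frac{(1-\kappa)v_n(\kappa)}{1-\kappa^n}=1-x_\infty+(x_\infty+\lambda)\frac{n}{\sum_{i<n}\kappa^{-i}},
\]
and this strictly decreases in $n$. Chebyshev's inequality now gives
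\begin{equation}\label{ord2}
x_1<\mu_0<t_\kappa<\langle1-\kappa^n\rangle .
\end{equation}
By Lemma~\ref{ledge}, $W_\kappa$ is an ESS among stochastic second-order norms at $t=t_\kappa$.

{\bf Proof of Theorem~\ref{tlow}:} (a) Every second-order wild-type has $\Delta\le\lambda$. If $b/c\le1/(\eta\lambda)$, then \eqref{pay} for the mutant ALLB equals $\frac\eta2\E[(x+\lambda)(b\eta\Delta(x)-c)]\le0$.

(b) The series defining $t_\kappa$ converge uniformly in $\kappa$, because $w_n\le(1-e_2)^n$. The value of $b/c$ given by \eqref{tk} with $t=t_\kappa$ is thus continuous in $\kappa$. It tends to $1/(\eta\lambda)$ as $\kappa\to0$, and equals $R^*:=R(t_\lambda)>1/(\eta\lambda)$ at $\kappa=\lambda$. Every intermediate value is attained.

For $\kappa=\lambda$, we have $(1+x_n)/2\le(n+1)e_2$ and $h_n<1/2$. The ratio of $w_n(1-\lambda^n)$ to $n2^{-n}$ then decreases in $n$. So the mean of $n$ under the weights $w_n(1-\lambda^n)$ is at most $\sum n^22^{-n}/\sum n2^{-n}=3$. By \eqref{ord2}, $(1+t_\lambda)/2<4e_2$, that is, $R^*>1/(4e_2\eta\lambda)$.

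A third-order mutant's previous opinion of the donor is independent of the recipient's state and of the action. Averaging over it gives a stochastic second-order norm with the same $y_n$, so such a mutant has $\Gamma\le0$. Finally, $f^{\rm C}(x)<\lambda$ and $f^{\rm D}=-\lambda$ give $\E x<\lambda\eta\E x$. Hence $\E x<0$, and the cooperation rate $(1+\eta\E x)/2$ is below $1/2$.

(c) To resist ALLB, the wild-type needs $\Delta(x)>c/(b\eta)$ at some $x\in[-\lambda,\lambda]$. The maps $f^A$ are affine and bounded in absolute value by $\lambda$ on $[-1,1]$, and $\lambda<1$. As $c/(b\eta)\to\lambda$, this forces $f^{\rm C}\to\lambda$ and $f^{\rm D}\to-\lambda$ uniformly. Then $\E x=\lambda\eta\E x+o(1)$, so $\E x\to0$. \qed

\section{Classification of the sixteen norms}
We complete the proof of Theorem~\ref{t16}; SS was treated in Section~\ref{sSS}.

For SH, take $\kappa=\lambda$ in Section~\ref{sW}. SC and ALLB both have $\Gamma<0$ exactly when $t$ lies strictly between $\mu_0=t'_{\rm SC}$ and $\langle1-\lambda^n\rangle=t'_{\rm ALLB}$. This range is nonempty by \eqref{ord2}. A deterministic mutant has $\beta\in\{-\lambda,0,\lambda\}$, so Lemma~\ref{ledge} excludes all other mutants in this range.

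For wild-type ALLB, $\Delta=0$ and $x=-\lambda$. Every other norm has $\E Y>-\lambda$, so \eqref{pay} is positive.

For wild-type ALLG, GBGG, or BBBG, we have $\Delta\le0$. Under SJ, $|f^A(x)|=\lambda|x|$, so $x=0$ and $\Delta(x)=0$ in equilibrium (compare~\cite{US}). By \eqref{pay}, ALLB earns at least as much as each of these four.

The only norms whose $\Delta$ has positive slope are SS, SH, SJ, GBGG, and BBBG. For every norm not yet treated, $\Delta$ is therefore nonincreasing. Replacing $Y$ by the constant $\E x$ in \eqref{pay} gives $\frac12b\eta^2\,{\rm Cov}(x,\Delta(x))\le0$. This is a convex combination of the values of \eqref{pay} for ALLG and ALLB, so one of them earns at least as much as the wild-type. \qed

\section{Simple Standing with a public pardon}
We prove Theorem~\ref{tcoin}. Under ${\rm SS}_q$, class $0$ consists of cooperators and pardoned defectors. The scores $x_n$ are as in \eqref{cls}, and $w_{n+1}=qd_nw_n$, so \eqref{wt} still holds. Averaging over the coin gives $\Delta(x)=q\lambda(1+x)/2$. Thus \eqref{loss} applies with $b/c=R(t)/q$. As $e_1,e_2\to0$,
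\[
t\to t_0=\frac{2c}{bq}-1\in\Big(\frac{1-q}{1+q},\,1\Big),\qquad w_0\to1,\qquad\frac{w_2}{w_1}\to q,\qquad\sum_{n\ge3}nw_n=o(w_1).
\]
The last relation follows from $d_2\to0$ and \eqref{wt}. Consequently,
\[
\frac{G_0}{w_1}\to2(1+t_0),\qquad\frac{B_0}{w_1},\ \frac{B_1}{w_1}\to2q(1-t_0),\qquad |G_1|+\sum_{k\ge2}(|G_k|+|B_k|)=o(w_1).
\]
For sufficiently small errors, we therefore have $0<t<r_2$ and
\begin{equation}\label{small}
\min(B_0,G_0)>\sum_{k\ge1}(B_k^-+G_k^-).
\end{equation}

The reduction in Section~\ref{sred} is unchanged, with $\phi_k$ the map after an unpardoned defection. Case 1 of Lemma~\ref{lJ} and Lemma~\ref{lblock} use only the monotonicity of $w_n$, \eqref{wt}, $0<t<r_2$, and $B_0\ge0$. Both remain valid. Since step $0$ always belongs to $\mathcal K$, \eqref{small} gives the hypothesis of Lemma~\ref{lcrit}.

In the proof of that lemma, a step may now also deviate by judging a pardoned defection as bad. Each combination of C or pardoned D with an opinion of the recipient has probability at least $(1-q)e_2^2$. A bad judgment in any such case therefore still bounds $\delta_{k,0}$ below by a positive constant. Hence every finite-memory norm other than ${\rm SS}_q$ has positive loss.

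The loss of ALLD tends to $2(1-t_0)>0$. The loss of ALLC is $\sum_nw_n(1-x_n)(t-x_n)$. Since $w_1=qd_0w_0\ge qe_2w_0$, its term $n=0$ is at least $-2w_1(1-t)/q$. The other terms add up to $2w_1(1+t_0)+o(w_1)$. The total is positive for small errors, because $q(1+t_0)>1-t_0$. The convexity argument in the proof of Theorem~\ref{tmain}(c) now gives full stability.

Finally, by \eqref{wt}, the defection rate is
\[
\sum_nw_nd_n\le d_0+w_1+2w_2\le4d_0\le4(e_1+e_2).
\]
This completes the proof. \qed

\end{document}
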